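# Matching lower bounds and escaping iterates for the Riemannian proximal bundle method with shifted cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Díaz, Grimmer and McPherson recently gave a proximal bundle method for geodesically convex optimization that needs only retractions and transporters. Their complexity bounds are $\mathcal O(\varepsilon^{-5})$ for Lipschitz objectives and $\mathcal O(\varepsilon^{-(5-6/p)})$ under Hölder growth of order $p>4/3$, and they suggested that the analysis is pessimistic. We show that their three-cut model, restarted after each descent step, attains both exponents in three-dimensional hyperbolic space. The lower bounds hold for all admissible primitives, including exact ones, and for every proximal parameter rule that is nondecreasing between descent steps. We also answer their question about bounded sublevel sets. Without that assumption, an arbitrarily small transporter error can drive the iterates of the full-memory method infinitely far from the solution set. With exact parallel transport, a uniform retraction bound, and proximal parameters bounded away from zero, the iterates stay bounded.

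## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathcal M} f(x)$$
for a Lipschitz, geodesically convex ($g$-convex) function $f$ on a Hadamard manifold $\mathcal M$. Practical solvers move on $\mathcal M$ with a retraction and compare tangent vectors with a transporter. The proximal bundle method of Díaz, Grimmer and McPherson [7] comes with complexity guarantees for these inexact primitives. It lowers each transported cutting plane by an explicit shift, so that the model stays below $f$ near the current center.

The guarantees are much weaker than their Euclidean counterparts. They allow the proximal parameter to reach order $\varepsilon^{-2}$ and the number of oracle calls to reach order $\varepsilon^{-5}$. Under Hölder growth of order $p$, they match the Euclidean rate only up to $p=4/3$. The authors of [7] report experiments in which the parameter stays far below its bound, and they expect the threshold $4/3$ to be an artifact of their proof. They also leave open whether bounded sublevel sets are needed to keep the iterates bounded. We therefore ask:

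> *Can a sharper analysis, or a better choice of proximal parameters, improve the guarantees of the Riemannian proximal bundle method?*

For the standard models described in Section 2.2, neither can improve the exponents, and the sublevel set assumption cannot simply be dropped.

### 1.1 Contributions

We count the steps taken until a proximal center $x$ is an $\varepsilon$-minimizer, meaning $f(x)-\min f\le\varepsilon$. Models are built from the shifted cuts of [7] and restart after each descent step. Proximal parameters may be chosen with full knowledge of $f$, provided they do not decrease between descent steps.

(**The rate $\varepsilon^{-5}$ is attained**) On hyperbolic space $\mathbb H^m$, $m\ge3$, the method needs a proximal parameter of order $\varepsilon^{-2}$ and $\Omega(\varepsilon^{-3})$ descent steps. It needs $\Omega(\varepsilon^{-5})$ null steps if it stores at most $m-1$ subgradients besides the aggregate, which covers the three-cut model of [7] on $\mathbb H^3$. In dimension of order $\varepsilon^{-2}$, the same bound holds with unlimited memory (Theorem 3.1).

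(**The threshold $p=4/3$ is real**) For every $p>4/3$, one fixed function on $\mathbb H^3$, with $p$th-order growth near its minimizer, forces the three-cut method to take $\Omega(\varepsilon^{-(3-4/p)})$ descent steps and $\Omega(\varepsilon^{-(5-6/p)})$ null steps (Theorem 3.2). The idealized schedule of [7] is thus optimal in order for this model.

(**Bounded sublevel sets are needed**) On $\mathbb H^2\times\mathbb R^2$, a smooth isometric transporter with an arbitrarily small error constant can make the full-memory method move infinitely far from a nonempty solution set (Theorem 3.3). This cannot happen with exact parallel transport, a uniform retraction bound, and parameters bounded away from zero (Proposition 3.4).

These results concern this method. They do not exclude faster methods that use a different shift or carry cuts from one center to the next.

### 1.2 Related Work

**Proximal bundle methods.** In Euclidean space, Kiwiel [10] proved an $\mathcal O(\varepsilon^{-3})$ bound. Díaz and Grimmer [6] showed that tuned parameters give the optimal rates $\mathcal O(\varepsilon^{-2})$ and $\mathcal O(\varepsilon^{-(2-2/p)})$, even with two cuts. Our results show that this fails for the shifted cuts of [7]. Lin and Zhang [12] prove linear convergence for piecewise smooth Euclidean objectives with quadratic growth when enough cuts are kept. Earlier Riemannian bundle methods [2, 9] have asymptotic guarantees.

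**Conditional gradient methods.** Null steps are dual to Frank–Wolfe iterations [8, 11], and the slow zigzagging of such iterations goes back to Canon and Cullum [3]. This is the idea behind Lemma 4.3. Here the zigzag must be forced anew at every useful center, despite curvature, inexact primitives and varying parameters. Lemma 4.4 adapts the classical counting argument of Nemirovsky and Yudin [13].

**Lower bounds on Hadamard manifolds.** With exact primitives, the subgradient method needs $\mathcal O(\varepsilon^{-2})$ queries, with a curvature-dependent factor [15]. Criscitiello [4] and Wu et al. [14] proved matching lower bounds for deterministic algorithms in high dimension, building on Criscitiello and Boumal [5]. Bounds valid for all algorithms therefore cannot exceed order $\varepsilon^{-2}$, and we know of no stronger lower bound for the method of [7]. From [5] we borrow the device of adding the distance to a point to a maximum of distances to half-spaces.

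**Outline.** Section 2 recalls the geometry and the method. Section 3 describes the hard instances and states the results. Section 4 proves the theorems, and two supporting proofs are in the appendices.

## 2 Preliminaries

### 2.1 Riemannian Geometry

Throughout, $\mathcal M$ is a Hadamard manifold with sectional curvature at least $K_{\min}=-1$, distance $d$, and parallel transport $\mathcal P_{x\leftarrow z}$. We use three standard facts. The distance is jointly $g$-convex. Each $\log_x$ is $1$-Lipschitz. At distance $L$ from $y$, the Hessian of $\frac12d(\cdot,y)^2$ has eigenvalues in $[1,L\coth L]$.

Since $L\coth L-1\le\min\{L,L^2\}$, integrating this Hessian bound along the geodesic from $z$ to $x$, as in [1, 7], gives
$$\|\mathcal P_{x\leftarrow z}\log_zy-\log_xy+\log_xz\|\le\min\{L,L^2\}\,d(x,z),\qquad L=d(x,y)+d(x,z).\tag{2.1}$$
The left side vanishes when $y=x$.

**Assumption 1 (Admissible primitives).** There are constants $C_R,C_T\ge0$ such that the retraction $R$ and the transporter $\mathcal T$ satisfy
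$$d(R_x(v),\exp_xv)\le C_R\|v\|^2,\qquad\|\mathcal T_{x\leftarrow z}u-\mathcal P_{x\leftarrow z}u\|\le C_T\|u\|\,d(x,z)$$
at all arguments where the method evaluates them.

These are the error bounds of [7]. Exact primitives have $C_R=C_T=0$.

### 2.2 The Riemannian Proximal Bundle Method

We write Algorithm 2 of [7] in dual form. A *stage* consists of all iterations that share a center $x$. A *cut* $(g,e)$ stands for the affine function $v\mapsto f(x)-e+\langle g,v\rangle$ on $T_x\mathcal M$, and the model is the maximum of the cuts in a finite bundle. Fix $\beta\in(0,1)$.

**Algorithm 1 (One stage at center $x$).** Query $g_0\in\partial f(x)$ and set $\eta_0=0$. The bundle $B_0$ contains only the *anchor* $(g_0,\eta_0)$. For $n=0,1,\dots$:

1. Choose $\rho_n>0$, with $\rho_n\ge\rho_{n-1}$ if $n\ge1$. Compute the *aggregate*
$$(s_n,e_n)=\operatorname{argmin}\{\tfrac12\|s\|^2+\rho_ne:(s,e)\in\operatorname{conv}B_n\}.\tag{2.2}$$
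Set $v_n=-s_n/\rho_n$, $z_n=R_x(v_n)$ and $\pi_n=e_n+\|s_n\|^2/\rho_n$.

2. (*Descent step.*) If $f(x)-f(z_n)\ge\beta\pi_n$, end the stage with the new center $x^+=z_n$.

3. (*Null step.*) Otherwise query $u_n\in\partial f(z_n)$ and form the new cut
$$g_{n+1}=\mathcal T_{x\leftarrow z_n}u_n,\qquad\eta_{n+1}=f(x)-f(z_n)+\langle g_{n+1},v_n\rangle+\kappa_n,\tag{2.3}$$
where
$$\kappa_n=(2+C_R+2C_T)\|u_n\|\alpha_n^2,\qquad\alpha_n=\frac{2\|g_0\|}{\rho_n}+C_R\Big(\frac{2\|g_0\|}{\rho_n}\Big)^2.$$

4. Let $B_{n+1}$ consist of the anchor, the new cut, the aggregate $(s_n,e_n)$, and any selection of the other cuts $(g_j,\eta_j)$ in $B_n$.

By duality, $v_n$ is the proximal step on the model and $\pi_n$ is the decrease that the model predicts. The shift $\kappa_n$ is that of [7, (3.9)]. Since [7] defines the new and aggregate cuts only for null steps, each stage starts from the anchor alone.

We call the cuts $(g_j,\eta_j)$, $j\ge0$, *oracle cuts*. The method has *memory* $M$ if no bundle holds more than $M$ oracle cuts. The three-cut model of [7] has memory $2$. The *full-memory* model keeps every oracle cut of the stage.

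The *backtracking rule* of [7] starts the run with a parameter $\rho_{\rm init}$. It doubles the current parameter as long as both the descent test and the inequality
$$\kappa_n\le\frac{1-\beta}2\Big(e_n+\frac{\|s_n\|^2}{2\rho_n}\Big)\tag{2.4}$$
fail. This rule and the idealized schedule of [7] are both allowed in step 1.

The next lemma is proved in Appendix A. Part (iii) is the minorant property of [7, Lemma 3.1]. Part (ii) says that at the center the shift overcompensates by a definite amount.

**Lemma 2.1.** *Under Assumption 1, all cuts have nonnegative offsets, and the following hold.*

*(i) $\|s_n\|\le\|g_0\|$, $\|v_n\|\le\alpha_n$ and $d(x,z_n)\le\alpha_n$.*

*(ii) $\eta_{n+1}\ge\operatorname{err}_n+2\|u_n\|\alpha_n^2$, where $\operatorname{err}_n:=f(x)-f(z_n)-\langle u_n,\log_{z_n}x\rangle\ge0$.*

*(iii) $f(\exp_xw)\ge f(x)-e_n+\langle s_n,w\rangle$ whenever $\|w\|\le2\|g_0\|/\rho_n$.*

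## 3 Hard Instances and Lower Bounds

### 3.1 Valley functions

Our instances are steep valleys with a gently sloping floor. For $m\ge3$, use the hyperboloid model
$$\mathbb H^m=\{(y,t,t_0)\in\mathbb R^{m-1}\times\mathbb R\times\mathbb R_{>0}:|y|^2+t^2-t_0^2=-1\}.$$
Let $\Gamma$ be the geodesic $\{y=0\}$ and let $o=(0,0,1)$. Take unit vectors $a_1,\dots,a_m\in\mathbb R^{m-1}$ forming a regular simplex. Then $\langle a_i,a_j\rangle=-1/(m-1)$ for $i\ne j$, and $\max_i\langle a_i,y\rangle\ge|y|/(m-1)$. Define
$$r_i=\operatorname{arsinh}\langle a_i,y\rangle,\qquad r=\max_ir_i.$$

Each $r_i$ is the signed distance to a hyperplane containing $\Gamma$, so $\|\nabla r_i\|=1$ and $\|\operatorname{Hess}r_i\|=|\tanh r_i|\le1$. Its positive part is the distance to a half-space. Hence $r=\max_i(r_i)_+$ is $g$-convex, and $\nabla r_i\in\partial r$ wherever $r_i=r$. Since $d(\cdot,\Gamma)=\operatorname{arsinh}|y|$, concavity of $\operatorname{arsinh}$ on $[0,\infty)$ gives
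$$d(x,\Gamma)/m\le r(x)\le d(x,\Gamma).\tag{3.1}$$

We bend the walls slightly using $\varphi(t)=\int_0^t(1+\min\{\tau,1\}^{1/6})\,d\tau$. This function is convex and satisfies
$$1\le\varphi'\le2,\qquad t\varphi'(t)-\varphi(t)=\tfrac17\min\{t,1\}^{7/6}.\tag{3.2}$$
Given a $g$-convex, $\frac12$-Lipschitz function $h\ge0$, the *valley function* with *floor* $h$ is
$$f=\varphi\circ r+h.$$
It is $g$-convex and $\frac52$-Lipschitz. We equip it with the usual oracle for a maximum, which returns $\varphi'(r)\nabla r_i+u$ for any active index $i$ and any $u\in\partial h$. Every returned subgradient has norm in $[\frac12,\frac52]$.

### 3.2 Main results

**Lipschitz objectives.** Our first result holds for every choice of parameters and bundles in Algorithm 1.

**Theorem 3.1.** *Suppose Assumption 1 holds on $\mathbb H^m$, $m\ge3$. There is $c>0$ with the following property. Let $D>0$ and $0<\varepsilon\le c\min\{1,D\}$, and let $f$ be the valley function with floor $h=(4\varepsilon/D)\,d(\cdot,o)$. For a nonempty open set of starting points, all centers stay within distance $D$ of the unique minimizer $o$, and any run that reaches an $\varepsilon$-minimizer has by then*

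*(i) used a proximal parameter of at least $cD^2/\varepsilon^2$ and taken at least $cD^4/\varepsilon^3$ descent steps;*

*(ii) taken at least $cD^6/\varepsilon^5$ null steps, provided that either the memory is at most $m-1$ or $m\ge(D/\varepsilon)^2$.*

*The constant $c$ depends only on $\beta,C_R,C_T$, except under the first alternative in (ii), where it also depends on $m$.*

These orders match the leading terms of [7, Theorem 3.4] in both $\varepsilon$ and $D$. For exact primitives, we may also rescale the metric and the objective to any curvature $K_{\min}<0$ and Lipschitz constant $G_f$. The bound in (ii) then has order $\sqrt{-K_{\min}}\,G_f^5D^6/\varepsilon^5$, which matches in those two parameters as well.

**Objectives with growth.** For $p>1$, a Lipschitz function cannot have $p$th-order growth at all distances from a unique minimizer. We therefore require growth on the initial sublevel set, which is where [7] uses it. Let $f_p$ be the valley function with floor
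$$h(x)=\frac1{4m}\int_0^{d(x,o)}\min\{\tau,1\}^{p-1}\,d\tau.$$
Then $\min f_p=f_p(o)=0$, and $f_p\ge d(\cdot,o)^p/(4mp)$ on the sublevel set $\{f_p\le1/(4mp)\}$.

**Theorem 3.2.** *Suppose Assumption 1 holds on $\mathbb H^m$, $m\ge3$, and let $p>4/3$. There are $c>0$ and a nonempty open set of starting points $x_0$ in that sublevel set, both depending only on $\beta,C_R,C_T,m,p$, such that the following holds for all $0<\varepsilon\le f_p(x_0)/4$. Any run that reaches an $\varepsilon$-minimizer of $f_p$ takes at least*
$$c\,\varepsilon^{-(3-4/p)}\quad\text{descent steps}$$
*and, if its memory is at most $m-1$, at least*
$$c\,\varepsilon^{-(5-6/p)}\quad\text{null steps}.$$

Both exponents equal those of [7, Theorem 3.5]. Since $5-6/p>2-2/p$ exactly when $p>4/3$, no schedule gives the three-cut method the Euclidean rate beyond that threshold. Under quadratic growth, for example, it needs order $\varepsilon^{-2}$ steps, against $\varepsilon^{-1}$ in Euclidean space.

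**Unbounded sublevel sets.** The backtracking guarantee of [7] is stated in terms of $D=\sup_k d(x_k,\mathcal X_*)$, where $x_k$ are the centers and $\mathcal X_*=\operatorname{argmin}f$. This quantity can be infinite.

**Theorem 3.3.** *For every $\beta\in(0,1)$ and $\rho_{\rm init}>0$, there is a Lipschitz $g$-convex function $f$ on $\mathbb H^2\times\mathbb R^2$ with $\mathcal X_*\neq\emptyset$ and the following property. For every sufficiently small $\omega>0$, there are a smooth, linear, isometric transporter with $C_T=\omega$ and a nonempty open set of starting points from which the full-memory method, with $R=\exp$ and the backtracking rule, satisfies $d(x_k,\mathcal X_*)\to\infty$.*

The example keeps three oracle cuts, so it does not cover the three-cut model, which keeps two. The escape is caused by the transporter error, as the next result shows. Its proof is in Appendix B.

**Proposition 3.4.** *Let $f$ be Lipschitz and $g$-convex with a minimizer. Suppose Assumption 1 holds with $C_T=0$ and the proximal parameters are bounded away from zero. Then the centers are bounded, for any memory.*

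## 4 Proofs

For a finite stage at center $x$, let $N$ be its number of null steps and write $\rho=\rho_N$ and $\pi=\pi_N$. The letters $c,C$ denote positive constants whose values may change from line to line.

### 4.1 Key Lemmas and Proof Strategy

A descent step can lower a valley function quickly by moving down a wall. To discount such steps, we measure progress with the potential
$$\Psi:=h-\varphi\circ r=2h-f\le f.$$
Call a stage *productive* if $\Psi(x^+)<\Psi(x)$. The four lemmas below concern a productive stage on a valley function such that
$$f(x)\le1\quad\text{and}\quad h\text{ is }\sigma\text{-Lipschitz on the ball }B(x,\sigma^3),\tag{4.1}$$
where $\sigma>0$ is sufficiently small. The constants and the smallness threshold depend only on $\beta,C_R,C_T$ and, in Lemmas 4.2 and 4.3, on $m$.

**(i) Productive stages make little progress and start close to $\Gamma$.**

**Lemma 4.1.** *There is a constant $A$ such that $\|s_N\|^2+\rho e_N\le A^2\sigma^2$. Moreover, $N\ge1$, $\rho\ge c\sigma^{-2}$, and both $h(x)-h(x^+)$ and $\Psi(x)-\Psi(x^+)$ are at most $C\sigma^2/\rho$.*

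**Lemma 4.2.** *If $h$ is $\frac1{4m}$-Lipschitz, then $\xi:=d(x,\Gamma)\le C\sigma^2/\rho$.*

**(ii) Productive stages are long.**

**Lemma 4.3.** *If $h$ is $\frac1{4m}$-Lipschitz, the memory is at most $m-1$, and $\rho\le\sigma^{-4}$, then $N\ge c\sigma^{-2}$.*

**Lemma 4.4.** *If $h$ is globally $\sigma$-Lipschitz and $m\ge\sigma^{-2}$, then $N\ge c\sigma^{-2}$, for any memory.*

Lemma 4.1 gives
$$\Psi(x)-\Psi(x^+)\le C\sigma^4.\tag{4.2}$$
If $\rho>\sigma^{-4}$, it gives the stronger bound $C\sigma^6$. Hence, under the remaining hypotheses of Lemma 4.3 or those of Lemma 4.4, we have for every value of $\rho$
$$\Psi(x)-\Psi(x^+)\le CN\sigma^6.\tag{4.3}$$
Theorems 3.1 and 3.2 follow by summing these estimates over the stages.

We first record three facts about cuts of valley functions. Since the oracle's subgradients have norm at least $\frac12$, Lemma 2.1(ii) gives
$$\eta_{n+1}\ge\alpha_n^2\ge\rho_n^{-2}.\tag{4.4}$$
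It follows that $\|g_{n+1}-g_0\|\le C(1+\alpha_n)\le C(1+\rho_n)\rho_n\eta_{n+1}$. Each aggregate is a convex combination of oracle cuts, and the parameters are nondecreasing, so
$$\tfrac12\le\|g_0\|\le\|s_n\|+C(1+\rho_n)\rho_ne_n.\tag{4.5}$$
Finally, each oracle cut has a *label* $i_j$, the active index that the oracle chose. Assumption 1, the bound $\|\operatorname{Hess}r_i\|\le1$ and (4.4) give, for some $\gamma_j\in[1,2]$,
$$\|g_j-\gamma_j\nabla r_{i_j}(x)\|\le\operatorname{Lip}(h)+C\sqrt{\eta_j}.\tag{4.6}$$
The constants in (4.5) and (4.6) do not depend on $m$.

#### 4.1.1 Proof of Lemma 4.1

Since $\rho\pi=\|s_N\|^2+\rho e_N$, inequality (4.5) yields
$$\tfrac12\le\sqrt{\rho\pi}+C(1+\rho)\rho\pi.\tag{4.7}$$
The descent test gives $\pi\le f(x)/\beta\le1/\beta$, so (4.7) forces $\rho\ge c$. Thus $\|v_N\|\le C$, and $d(x,x^+)\le C\|v_N\|\le C\sqrt{\pi/\rho}$.

The subgradients of $h$ at $x$ have norm at most $\sigma$, so
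$$h(x)-h(z)\le\sigma\,d(x,z)\quad\text{for all }z.\tag{4.8}$$
Using $\Psi=2h-f$ and the descent test, we obtain
$$0<\Psi(x)-\Psi(x^+)\le2\big(h(x)-h(x^+)\big)-\beta\pi\le C\sigma\sqrt{\pi/\rho}-\beta\pi.$$
Therefore $\rho\pi\le A^2\sigma^2$ for a constant $A$, and both decreases are at most $C\sigma^2/\rho$. For small $\sigma$, (4.7) now gives $\rho\ge c\sigma^{-2}$. Also $N\ge1$, because $\|s_0\|=\|g_0\|>A\sigma$. ∎

#### 4.1.2 Proof of Lemma 4.2

Assume $\xi>0$, and let $\bar x$ be the point of $\Gamma$ nearest to $x$. Let $w\in T_x\mathbb H^m$ point toward $\bar x$ and have length $\ell=\min\{\xi,1/\rho\}$. Lemma 2.1(iii), convexity of $\varphi\circ r$ and (3.1) give
$$-e_N-A\sigma\ell\le f(\exp_xw)-f(x)\le-\frac\ell\xi\varphi(r(x))+\frac\ell{4m}\le-\frac{3\ell}{4m}.$$
For small $\sigma$, this implies $\ell\le2me_N\le2mA^2\sigma^2/\rho<1/\rho$. Hence $\xi=\ell\le C\sigma^2/\rho$. ∎

#### 4.1.3 Proof of Lemma 4.3

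We show that the aggregate can become short only by taking on a large offset, and that it then sheds this offset slowly.

**Step 1: A frame at the center.** Put $\bar a_i=\mathcal P_{x\leftarrow\bar x}\nabla r_i(\bar x)$. These vectors form a regular simplex in the orthogonal complement of a unit vector $\nu$. Write $w^\perp$ for the component of $w$ orthogonal to $\nu$.

We have $|r_i(x)|\le\xi$ and $\|\nabla r_i(x)-\bar a_i\|\le\xi$. By Taylor's theorem, for $\|w\|\le1$,
$$\|w^\perp\|/m-2\xi-\|w\|^2\le r(\exp_xw)\le\|w^\perp\|+2\xi+\|w\|^2.\tag{4.9}$$
Together with Lemma 4.2 and the retraction bound, this gives
$$\rho_nr(z_n)\ge\|s_n^\perp\|/m-C(\sigma^2+1/\rho_n)\qquad\text{whenever }\rho_n\ge3.\tag{4.10}$$

By (4.6), Lemma 4.2 and Young's inequality, $\|g_j-\gamma_j\bar a_{i_j}\|\le\frac3{4m}+C\eta_j$. The bundle $B_n$ holds at most $m-1$ oracle cuts, so some label $i$ is missing from it. Set $\theta_n=-\bar a_i$. This unit vector is orthogonal to $\nu$ and has inner product $1/(m-1)$ with every other simplex vertex. Therefore
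$$\begin{aligned}\langle\theta_n,g\rangle&\ge\tfrac1{4m}-Ce&&\text{for each oracle cut }(g,e)\in B_n,\\ \langle\theta_n,g\rangle&\ge-3-Ce&&\text{for every cut }(g,e)\text{ of the stage}.\end{aligned}\tag{4.11}$$
The second inequality passes from oracle cuts to aggregates by taking convex combinations.

**Step 2: Distant trial points give large offsets.** Let $\Lambda=32mA^2$. Call a cut $(g,e)$ *heavy* if $\rho e>\Lambda\sigma^2$, and *light* otherwise. Light cuts have $e\le C\sigma^4$ by Lemma 4.1.

We claim that if $n<N$ and $\|s_n^\perp\|>A\sigma$, then $(g_{n+1},\eta_{n+1})$ is heavy. Suppose it is light. Then (4.4) gives $1/\rho_n\le C\sigma^2$, and (4.10) gives $t:=r(z_n)\ge c\sigma/\rho$. The subgradient inequalities for $h$ and $r$ at $z_n$, together with (3.2), imply
$$\operatorname{err}_n\ge\varphi(r(x))-\varphi(t)+\varphi'(t)\big(t-r(x)\big)\ge\tfrac17\min\{t,1\}^{7/6}-\xi.$$
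Using Lemma 2.1(ii) and $\rho\le\sigma^{-4}$, we find
$$\rho\eta_{n+1}\ge c\sigma(\sigma/\rho)^{1/6}-C\sigma^2\ge c\sigma^{11/6}-C\sigma^2.$$
For small $\sigma$ this exceeds $\Lambda\sigma^2$, a contradiction.

**Step 3: A short aggregate with too large an offset.** By Lemma 4.1, the last aggregate is light and $\|s_N\|\le A\sigma$. Let $k$ be the least index such that the aggregates $k,\dots,N$ are all light. Let $j\ge k$ be the least index with $\|s_j^\perp\|\le A\sigma$.

Apart from its oracle cuts, $B_k$ contains at most the aggregate $k-1$, which is heavy. By Step 2, the new cuts created in iterations $k,\dots,j-1$ are heavy too. Thus $(s_j,e_j)$ is a convex combination of oracle cuts of $B_k$ and heavy cuts. If $W$ is the weight of the latter, (4.11) gives
$$A\sigma\ge\langle\theta_k,s_j\rangle\ge\frac{1-W}{4m}-3W-C\sigma^4.$$
For small $\sigma$, this forces $W\ge1/(16m)$. Consequently,
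$$\rho e_j\ge2A^2\sigma^2\ge2\rho e_N.\tag{4.12}$$

To bound the component of $s_j$ along $\nu$, let $\ell=\min\{\sigma/\rho,\sigma^3\}$. Lemma 4.1 gives $\ell\ge c\sigma/\rho$. Apply Lemma 2.1(iii) with $w=\pm\ell\nu$, and use (4.1) and (4.9):
$$\ell\,|\langle s_j,\nu\rangle|\le e_j+2(2\xi+\ell^2)+\sigma\ell\le C\sigma^2/\rho.$$
Hence $\|s_j\|\le C\sigma$. Since $\rho_je_j\le\Lambda\sigma^2$, inequality (4.5) then gives
$$c\sigma^{-2}\le\rho_j\le\rho_n\le\sigma^{-4}\qquad(j\le n\le N).\tag{4.13}$$

**Step 4: Halving the offset requires transverse motion.** For $j\le n<N$, write the aggregate $n+1$ as a convex combination of the cuts in $B_{n+1}$. Let $\mu_n$ be the total weight of the oracle cuts. Then $e_{n+1}\ge(1-\mu_n)e_n$, so (4.12) implies $\prod(1-\mu_n)\le\frac12$, and hence $\sum\mu_n\ge\frac12$.

Pairing $s_{n+1}$ with $\theta_{n+1}$ and using (4.11) gives
$$\frac{\mu_n}{4m}\le\|s_n^\perp\|+\|s_{n+1}^\perp\|+C\sigma^4.$$
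Summing, we obtain
$$\sum_{n=j}^N\|s_n^\perp\|\ge\frac1{16m}-CN\sigma^4.\tag{4.14}$$

**Step 5: Transverse motion accumulates slowly.** Set
$$\Phi_n=\tfrac12\|s_n\|^2+\rho_ne_n,\qquad Q_n=-\langle s_n,g_{n+1}\rangle-\rho_{n+1}\eta_{n+1}.$$
For $j\le n<N$, (4.13) gives $\|g_{n+1}\|\le C$. In (2.2) at iteration $n+1$, test the point $(1-t)(s_n,e_n)+t(g_{n+1},\eta_{n+1})$. For a constant $C_1$ and all $t\in[0,1]$, this gives
$$\Phi_{n+1}\le\Phi_n+(\rho_{n+1}-\rho_n)e_n-tQ_n+C_1t^2.\tag{4.15}$$
These aggregates are light, so $\sum_{n=j}^{N-1}(\rho_{n+1}-\rho_n)e_n\le\Lambda\sigma^2$. Also $\Phi_j\le C\sigma^2$. Taking $t=0$ shows that $\|s_n\|\le C\sigma$ for all $n\ge j$, and therefore $Q_n\le C\sigma$. We may thus take $t=(Q_n)_+/(2C_1)$ in (4.15). Summing gives
$$\sum_{n=j}^{N-1}(Q_n)_+^2\le C\sigma^2.\tag{4.16}$$

Next we compare $Q_n$ with $\|s_n^\perp\|$. By (2.3) and (4.8),
$$\begin{aligned}-\langle s_n,g_{n+1}\rangle-\rho_n\eta_{n+1}&=\rho_n\big(f(z_n)-f(x)-\kappa_n\big)\\&\ge\rho_n\big(r(z_n)-2\xi-\sigma d(x,z_n)-\kappa_n\big)\\&\ge\|s_n^\perp\|/m-C\sigma^2.\end{aligned}$$
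The last line uses (4.10), (4.13), Lemma 4.2, and the bounds $\rho_nd(x,z_n)\le C\|s_n\|\le C\sigma$ and $\rho_n\kappa_n\le C/\rho_n$. In particular $\rho_n\eta_{n+1}\le C\sigma$, so
$$Q_n\ge\|s_n^\perp\|/m-C\sigma^2-C\sigma(\rho_{n+1}/\rho_n-1).$$
It follows that
$$\|s_n^\perp\|\le C\big((Q_n)_++\sigma^2+\sigma\log(\rho_{n+1}/\rho_n)\big).$$
Indeed, use the preceding inequality if $\rho_{n+1}\le2\rho_n$, and use $\|s_n\|\le C\sigma$ otherwise.

Sum this estimate and apply (4.13), (4.14), (4.16) and Cauchy–Schwarz:
$$\frac1{16m}\le C\big(\sigma\sqrt N+\sigma^2N+\sigma\log(1/\sigma)\big).$$
For small $\sigma$, this forces $N\ge c\sigma^{-2}$. ∎

#### 4.1.4 Proof of Lemma 4.4

Write $(s_N,e_N)=\sum_{j=0}^N\lambda_j(g_j,\eta_j)$ as a convex combination. Lemma 4.1 gives $\|s_N\|\le A\sigma$ and $e_N\le C\sigma^4$. By (4.6) and Jensen's inequality,
$$\Big\|\sum_j\lambda_j\gamma_j\nabla r_{i_j}(x)\Big\|\le C\sigma.$$
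On the hyperboloid, $\nabla r_i=\nabla\langle a_i,y\rangle/\cosh r_i$ and $\|\nabla\langle a,y\rangle\|^2=|a|^2+\langle a,y\rangle^2$ for every $a$. Hence $|\sum_iw_ia_i|\le C\sigma$, where
$$w_i=\sum_{j:\,i_j=i}\frac{\lambda_j\gamma_j}{\cosh r_i(x)}.$$

The cuts with $\eta_j\le1$ have total weight at least $1-e_N\ge\frac12$. By (4.4), each of them comes from a point within distance $1$ of $x$ at which $r_{i_j}\ge0$. For these cuts, $-1\le r_{i_j}(x)\le f(x)\le1$. Thus $S:=\sum_iw_i\ge\frac14$.

At most $N+1$ of the $w_i$ are nonzero, so
$$C\sigma^2\ge\Big|\sum_iw_ia_i\Big|^2\ge\sum_iw_i^2-\frac{S^2}{m-1}\ge S^2\Big(\frac1{N+1}-\frac1{m-1}\Big).$$
Since $m\ge\sigma^{-2}$, we conclude that $1/(N+1)\le C\sigma^2$. ∎

### 4.2 Proof of Theorem 3.1

Put $\sigma=4\varepsilon/D$ and start in the open set $\{f<4\varepsilon,\ \Psi>2\varepsilon\}$. This set contains the points of $\Gamma$ at distance $3D/4$ from $o$.

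Descent steps do not increase $f$. Every center therefore satisfies $\sigma d(x,o)\le f(x)<4\varepsilon$, and so $d(x,o)<D$. If $c$ is small enough, (4.1) holds at every center and $\sigma$ is below the required thresholds. Under the first alternative of (ii), we also arrange $\sigma\le1/(4m)$.

Since $\Psi\le f$ and $\min f=0$, the productive stages must lower $\Psi$ by at least $\varepsilon$ in total. By (4.2), there are at least $c\varepsilon/\sigma^4$ of them, and each ends with $\rho\ge c\sigma^{-2}$. Under either alternative of (ii), (4.3) shows that they contain at least $c\varepsilon/\sigma^6$ null steps. Substituting $\sigma=4\varepsilon/D$ gives the three bounds. ∎

### 4.3 Proof of Theorem 3.2

Write $f=f_p$. Start in the open set $\{0<f<\delta_0,\ \Psi>f/2\}$, where $\delta_0$ is a small constant. This set contains all points of $\Gamma\setminus\{o\}$ near $o$. We show by induction that every center satisfies
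$$0<f(x)/2\le\Psi(x).\tag{4.17}$$
An unproductive stage preserves (4.17), since it neither lowers $\Psi$ nor raises $f$.

Consider a productive stage. Set $t=(4mpf(x))^{1/p}\ge d(x,o)$ and $\sigma=(2t)^{p-1}$. Because $p>4/3$,
$$\sigma^3=o(t)\quad\text{and}\quad\sigma^4=o(f(x))\qquad\text{as }f(x)\to0.$$
For small $\delta_0$, the first relation gives $B(x,\sigma^3)\subseteq B(o,2t)$, so (4.1) holds. The second relation and (4.2) give $\Psi(x^+)\ge\Psi(x)/2\ge f(x)/4$.

Since $f(x^+)\le f(x)$, Lemmas 4.1 and 4.2 also give
$$\varphi(r(x^+))\le\varphi(r(x))+h(x)-h(x^+)\le C\sigma^4.$$
Hence $f(x^+)=\Psi(x^+)+2\varphi(r(x^+))\le2\Psi(x^+)$, which completes the induction.

By (4.17), $\sigma\le C\Psi(x)^{1-1/p}$. For any $a>0$, the mean value theorem gives
$$\Psi(x^+)^{-a}-\Psi(x)^{-a}\le a\,(\Psi(x)/2)^{-a-1}\big(\Psi(x)-\Psi(x^+)\big).$$
For $a=3-4/p$, the right side is at most $C$ by (4.2). For $a=5-6/p$ and memory at most $m-1$, it is at most $CN$ by (4.3). Unproductive stages do not increase $\Psi^{-a}$.

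Initially $\Psi\ge2\varepsilon$, and at an $\varepsilon$-minimizer $\Psi\le\varepsilon$. Thus $\Psi^{-a}$ must increase by at least $(1-2^{-a})\varepsilon^{-a}$. Summing over the stages proves both bounds. ∎

### 4.4 Proof of Theorem 3.3

The notation in this subsection is independent of Section 3.1. Multiplying $f$ and the proximal parameters by a common factor does not change the iterates, so we take $\rho_{\rm init}=1$.

In the example, every stage samples two opposite steep walls. Their gradients cancel in the aggregate, but the transporter error survives and keeps the centers near a horocycle.

**The objective.** Use coordinates $(a,b,q,w)$ with $b>0$ and metric $(da^2+db^2)/b^2+dq^2+dw^2$. Let $E_a,E_b,E_q,E_w$ be the unit coordinate vector fields. Define
$$\psi(a,b)=\frac ab\exp\Big(-\frac{a^2+b^2}a\Big)\ \text{ for }a>0,\qquad\psi(a,b)=0\ \text{ for }a\le0.$$
The functions $Y=a/b$ and $U=(a^2+b^2)/b$ are linear in the hyperboloid model. Any linear combination $\ell$ of them satisfies $\ell''=\ell$ along unit-speed geodesics, so $\ell_+$ is $g$-convex. Hence $\psi=\sup_{t\ge0}e^{-t}((1+t)Y-U)_+$ is $g$-convex.

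Set
$$\chi_*=\frac{24}{1-\beta}-16>8,\qquad G=\frac1{2(\chi_*+32)},$$
and define
$$F=\psi(a,b)+\max\Big\{2(q+w)^2,\ \tfrac23q^2+G|w|\Big\},\qquad f(x)=\inf_y\{F(y)+d(x,y)\}.$$
Then $f$ is $g$-convex and $1$-Lipschitz, and $\mathcal X_*=\{a\le0,\ q=w=0\}$. It agrees with $F$ near every point where $F$ is smooth and $\|\nabla F\|<1$. All query points below are of this kind. We call the first entry of the maximum the *floor* and the second the *wall*.

**The transporter.** Let $\mathcal T_{x\leftarrow z}$ be parallel transport followed by a rotation of the plane spanned by $E_w$ and $E_b$. The rotation sends $E_w$ to $\cos\vartheta\,E_w+\sin\vartheta\,E_b$, where $\vartheta=\omega(w(z)-w(x))$. This transporter is smooth, linear and isometric, and it satisfies Assumption 1 with $C_T=\omega$.

**The invariant region.** Put $\chi=\|\nabla\psi\|^2/q^2$ and
$$\Omega=\{a\ge a_0,\ \ 1\le b\le\bar b,\ \ q\ne0,\ \ G|w|\le q^2,\ \ |\chi-\chi_*|\le\tau\}.$$
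This set has nonempty interior. We choose $\tau$ small, then $\omega$ small, then $\bar b$ large, and finally $a_0$ large. Constants in $O(\cdot)$ depend only on $\beta$. The symbol $o(\cdot)$ refers to the limit $a_0\to\infty$, uniformly on $\Omega$.

For $a>0$ we have $\log\psi=\log a-\log b-a-b^2/a$. On the strip $\frac12\le b\le2\bar b$, the gradient and Hessian of $\psi$ therefore tend to zero as $a\to\infty$, and
$$-\nabla\psi=\psi\cdot\big(bE_a+E_b+o(1)\big).\tag{4.18}$$
In particular $q=o(1)$ on $\Omega$. Over distances $O(|q|)$, the function $\psi$ is affine up to $o(q^2)$ and its gradient is parallel up to $o(|q|)$.

Consider a stage at $x\in\Omega$ with parameter $1$. The symmetry $(q,w)\mapsto(-q,-w)$ preserves $f$ and $\mathcal T$, so assume $q>0$. We write tangent vectors as triples consisting of the $\mathbb H^2$, $q$ and $w$ components. We write $\doteq$ for equality up to $O(\omega q^2)$, and $\approx$ for equality up to $O((\tau+\omega)q^2)$. Both absorb $o(q^2)$ terms. Finally, set
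$$\zeta=\frac{\chi+32}{\chi_*+32},\qquad\bar\kappa=4\zeta q^2\approx4q^2.$$

**Iteration 0.** The floor is active at $x$, so $s_0=g_0=(\nabla\psi,4q,4q)+o(q)$. The Euclidean coordinates of $z_0$ are $(-3q,-4q)+o(q)$. The wall is active there, and $f(z_0)-f(x)=4Gq+o(q)>0$, so the descent test fails.

The shift is $\kappa_0=8(1+\omega)\|u_0\|\|g_0\|^2\doteq\bar\kappa$. The right side of (2.4) is $\approx\frac{1-\beta}4(\chi_*+32)q^2>6q^2$. Thus the method takes a null step without doubling.

The rotation angle is $-4\omega q+o(q)$, and (2.3) gives
$$g_1=(\nabla\psi+4\omega GqE_b,\,-4q,\,-G)+o(q),\qquad\eta_1\doteq12q^2+Gw+\bar\kappa.$$
In computing $\eta_1$, the terms $\chi q^2$ and the terms involving the $w$-component of $v_0$ cancel, and the remaining coefficient is $2-6+16=12$.

**Iteration 1.** Minimizing (2.2) over the segment between the two oracle cuts puts weight $4q/G+o(q)\in(0,1)$ on $(g_1,\eta_1)$. Hence
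$$s_1=(\nabla\psi,4q,0)+o(q),\qquad e_1=o(q^2),\qquad\pi_1\approx(\chi_*+16)q^2.$$
The optimality condition $\langle g_1-g_0,v_1\rangle=\eta_1$ gives $G\,w(z_1)\doteq20q^2-\bar\kappa\approx16q^2$. Also $q(z_1)=-3q+o(q)$.

At $z_1$, the wall has value $\approx22q^2$ and the floor has value $\approx18q^2$. So the wall is active, now with $w>0$, and $f(x)-f(z_1)\approx\pi_1-36q^2$. Since $(1-\beta)\pi_1\approx24q^2$, the descent test fails. Condition (2.4) holds, as its two sides are $\approx4q^2$ and $\approx6q^2$. The new cut is
$$g_2=(\nabla\psi,-4q,G)+o(q),\qquad\eta_2\doteq12q^2-Gw+\bar\kappa.$$

**Iteration 2.** We first minimize (2.2) over the affine hull of the three oracle cuts. Write $s=g_0+\lambda V+\mu V'$, where
$$V=\tfrac12(g_1+g_2)-g_0=(2\omega GqE_b,-8q,-4q)+o(q),$$
$$V'=\tfrac12(g_2-g_1)=(-2\omega GqE_b,0,G)+o(q).$$
With $v=-s=(v_H,v_q,v_w)$, the optimality conditions are
$$\langle V,v\rangle=\tfrac12(\eta_1+\eta_2)\doteq12q^2+\bar\kappa,\qquad\langle V',v\rangle=\tfrac12(\eta_2-\eta_1)\doteq-Gw.$$
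The Gram matrix of $V/q$ and $V'$ has a uniformly bounded inverse. Hence $\lambda=O(1)$, $\mu=O(q)$ and $v=O(q)$. The second condition gives $Gv_w\doteq-Gw$. The first then gives $-8qv_q\doteq12q^2+\bar\kappa$.

Since $-v_q=4q-8\lambda q+o(q)$, we find $\lambda=\frac14+O(\tau+\omega)$. The weights $1-\lambda$ and $(\lambda\mp\mu)/2$ of the three cuts are positive, so this point solves (2.2). The coordinates $q^+,w^+$ of the candidate $z_2$ and the step $v_H$ satisfy
$$q^+=-\tfrac12(1+\zeta)q+O(\omega q),\qquad Gw^+=O(\omega q^2),\qquad v_H=-\nabla\psi-2\lambda\omega GqE_b+o(q).\tag{4.19}$$
The floor is active at $z_2$, so $f(x)-f(z_2)\approx\chi_*q^2$, while $\pi_2\approx(\chi_*+8)q^2$. The descent test holds because $(1-\beta)(\chi_*+8)>16>8$. Thus $x^+=z_2$, and the parameter is still $1$.

**Invariance and escape.** By (4.19), we have $q^+\ne0$, $G|w^+|\le(q^+)^2$ and
$$\chi^+=\frac{4\chi}{(1+\zeta)^2}+O(\omega).$$
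As a function of $\chi$, the main term fixes $\chi_*$ and has derivative $32/(\chi_*+32)\in(0,\frac45)$ there. Hence $|\chi^+-\chi_*|\le\frac45\tau+O(\omega)\le\tau$.

By (4.18) and (4.19),
$$\frac{v_H}{\|\nabla\psi\|}=\frac{bE_a+E_b}{\sqrt{1+b^2}}-\theta E_b+o(1),\qquad\theta=\frac{2\lambda\omega G}{\sqrt\chi}\in[c_1\omega,\omega],$$
where $c_1\in(0,1)$ depends only on $\beta$. The changes in $a$ and $b$ equal $b$ times the components of $v_H$, up to $o(q)$.

Take $\omega\le\frac13$ and $\bar b=4/(c_1\omega)$. Then $b$ increases when $b\le2$ and decreases when $b\ge\bar b/2$. It changes by $o(1)$, so $b^+\in[1,\bar b]$. Moreover $a^+\ge a+\frac12\|\nabla\psi\|$. Thus $x^+\in\Omega$, and the argument repeats at every stage.

By (4.18), $\|\nabla\psi\|$ is bounded away from zero on each compact rectangle $[a_0,a_1]\times[1,\bar b]$. The coordinates $a_k$ of the centers therefore tend to infinity, and
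$$d(x_k,\mathcal X_*)\ge\operatorname{arsinh}(a_k/\bar b)\to\infty.\qquad∎$$

## References

[1] F. Alimisis, A. Orvieto, G. Bécigneul, and A. Lucchi, *Momentum improves optimization on Riemannian manifolds*, AISTATS, 2021.

[2] R. Bergmann, R. Herzog, and H. Jasa, *The Riemannian convex bundle method*, preprint, 2024.

[3] M. D. Canon and C. D. Cullum, *A tight upper bound on the rate of convergence of the Frank–Wolfe algorithm*, SIAM J. Control, 6 (1968).

[4] C. Criscitiello, *Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space*, arXiv:2610.26815, 2026.

[5] C. Criscitiello and N. Boumal, *Curvature and complexity: Better lower bounds for geodesically convex optimization*, COLT, 2023.

[6] M. Díaz and B. Grimmer, *Optimal convergence rates for the proximal bundle method*, SIAM J. Optim., 33 (2023).

[7] M. Díaz, B. Grimmer, and I. McPherson, *Nonsmooth Riemannian optimization with inexact manifold primitives via bundle methods*, arXiv:2604.27078, 2026.

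[8] D. Fersztand and X. A. Sun, *The proximal bundle algorithm under a Frank–Wolfe perspective: an improved complexity analysis*, preprint, 2024.

[9] N. Hoseini Monjezi, S. Nobakhtian, and M. R. Pouryayevali, *A proximal bundle algorithm for nonsmooth optimization on Riemannian manifolds*, IMA J. Numer. Anal., 43 (2023).

[10] K. C. Kiwiel, *Efficiency of proximal bundle methods*, J. Optim. Theory Appl., 104 (2000).

[11] J. Liang, *Primal-dual proximal bundle and conditional gradient methods for convex problems*, arXiv:2412.00585, 2024.

[12] Z. Lin and Z. Zhang, *Proximal bundle methods: Global linear convergence under piecewise smoothness and universal acceleration*, arXiv:2609.11480, 2026.

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, *Geodesically convex optimization in hyperbolic space: Matching lower bounds*, arXiv:2610.12184, 2026.

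[15] H. Zhang and S. Sra, *First-order methods for geodesically convex optimization*, COLT, 2016.

## A Proof of Lemma 2.1

We argue by induction on $n$, assuming that all cuts in $B_n$ have nonnegative offsets. Comparing with the anchor in (2.2) gives $\|s_n\|\le\|g_0\|$. The rest of (i) follows from the retraction bound.

For $w\in T_x\mathcal M$, put $y=\exp_xw$ and $E(w)=\|\mathcal P_{x\leftarrow z_n}\log_{z_n}y-w+\log_xz_n\|$. Since $\log_x$ is $1$-Lipschitz, $\|\log_xz_n-v_n\|\le C_R\alpha_n^2$.

Transport both arguments of $\langle u_n,\log_{z_n}y\rangle$ to $x$. Replace the second by $w-v_n$, and then the first by $g_{n+1}$. With (2.3), this yields
$$\begin{aligned}f(z_n)+\langle u_n,\log_{z_n}y\rangle\ \ge\ &f(x)-\eta_{n+1}+\langle g_{n+1},w\rangle+\kappa_n\\&-\|u_n\|\big(E(w)+C_R\alpha_n^2+C_T\alpha_n(\|w\|+\alpha_n)\big).\end{aligned}\tag{A.1}$$
At $w=0$, we have $E(0)=0$ and the left side equals $f(x)-\operatorname{err}_n$. This proves (ii) and closes the induction.

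For $\|w\|\le\alpha_n$, (2.1) gives $E(w)\le2\alpha_n^2$, so $\kappa_n$ covers the whole error term in (A.1). The left side is at most $f(y)$. The new cut therefore lies below $f\circ\exp_x$ on the ball of radius $\alpha_n$. The anchor does so everywhere. Since the parameters are nondecreasing, taking convex combinations proves (iii). ∎

## B Proof of Proposition 3.4

Fix a minimizer $x_*$. Here constants may depend on $\beta$, $C_R$, the Lipschitz constant, the lower bound on the parameters, and the initial objective gap. The quantities $\alpha_n$ and $\pi$ are bounded uniformly over all stages.

Lemma 2.1(ii) gives $\|u_n\|\alpha_n^2\le\eta_{n+1}$, and hence $\|u_n\|\alpha_n\le C\sqrt{\eta_{n+1}}$. By the quadratic bound in (2.1),
$$\|u_n\|E(w)\le\|u_n\|\alpha_n(\|w\|+\alpha_n)^2\le C(\|w\|^4+\eta_{n+1}).$$
Insert this into (A.1) with $C_T=0$ and take convex combinations. We obtain
$$f(\exp_xw)\ge f(x)+\langle s_N,w\rangle-C(\pi+\|w\|^4)\qquad\text{for all }w.\tag{B.1}$$

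If $\pi=0$, the center does not move. Otherwise, put $\delta=f(x)-f(x_*)>0$ and $L=d(x,x_*)$, and let $\nu$ be the unit vector at $x$ pointing toward $x_*$. Choose a constant $L_0$ that exceeds $1+\alpha_N+\pi^{1/4}$ in all stages, and suppose $L\ge L_0$.

For $w=\pi^{1/4}\nu$, convexity gives $f(\exp_xw)\le f(x)-\pi^{1/4}\delta/L$. So (B.1) yields
$$\langle s_N,\nu\rangle\le C\pi^{3/4}-\delta/L\le C\pi(L/\delta)^{1/3}.$$
The second inequality holds because the middle expression is positive only if $\pi^{-1/4}\le(CL/\delta)^{1/3}$.

Outside the unit ball around $x_*$, the Hessian of $d(\cdot,x_*)$ has norm at most $\coth1<2$. Using $\|v_N\|^2\le\pi/\rho$, we get
$$d(x^+,x_*)\le L+\frac{\langle s_N,\nu\rangle}\rho+(1+C_R)\|v_N\|^2\le L\big(1+C\pi\delta^{-1/3}\big).$$

By the descent test, each stage lowers the objective gap by at least $\beta\pi$. Hence
$$\sum_{\text{stages}}\pi\,\delta^{-1/3}\le\frac1\beta\int_0^{f(x_0)-f(x_*)}t^{-1/3}\,dt<\infty,$$
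and the product of the factors $1+C\pi\delta^{-1/3}$ converges. A stage with $L<L_0$ ends within distance $L_0+C$ of $x_*$. The centers are therefore bounded. ∎
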